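# Convergence Rates of Minimum Energy Distance Estimators of Structural Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural changes in a system of regressions can be dated by choosing the partition whose segments have the most similar residual distributions. Malo, Viitasaari, Gorskikh and Ilmonen (2018) proposed this principle with the energy distance, but its accuracy has remained unknown. We determine its rate and limit distribution. For $T$ observations and changes of size $\nu_T$, the dating error has order $\sqrt T/\nu_T^2$, which is $\sqrt T$ times that of least squares, and the estimator is consistent if and only if $T^{1/4}\nu_T\to\infty$. The rate itself can be random: a fixed level shift is located to within $O_p(1)$ observations with a limiting probability strictly between $0$ and $1/2$, and is otherwise missed by order $\sqrt T$. For small changes in a single equation, all estimated dates move towards the regime whose errors happen to be the most dispersed. Minimizing the within-segment or the total dispersion instead restores the least squares rate.

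## 1. Introduction

Dating the changes in a regression relationship is a basic task in econometrics, and the usual tools are least squares and quasi-likelihood. For well separated changes of size $\nu_T$, these methods have errors of order $\nu_T^{-2}$, each determined by the observations near that change (Bai, 1997; Bai and Perron, 1998; Qu and Perron, 2007). Malo et al. (2018) introduced a different principle. They fit a regression on each segment of a candidate partition and minimize the multi-sample energy distance between the residuals. Their theoretical result states that if the estimated change fractions converge, then the limits are the true fractions. We know of no proof that they converge, and of no rate or limit distribution.

In this paper, we ask how accurately a change can be dated by making residuals look alike. Even at the true partition, the residual distributions differ by sampling noise of order $T^{-1/2}$. Misplacing about $\sqrt T/\nu_T^2$ observations alters them by the same amount. The criterion can therefore improve on the true partition by using misplaced observations to cancel noise. Our first objective is to describe this effect exactly, and our second is to remove it.

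Other energy and kernel methods look for segments that differ as much as possible (Matteson and James, 2014; Garreau and Arlot, 2018; Boniece et al., 2023; see Song, 2026, for a review). Their population criteria change linearly near the true date. The present one changes quadratically, so their localization results do not carry over. Empirical characteristic functions of residuals have been analysed for fixed samples by Hušková and Meintanis (2009) and Pardo-Fernández et al. (2015), whereas we need expansions that are uniform over partitions.

The closest phenomena occur for the generalized method of moments. Its break estimator can be inconsistent (Hall et al., 2012), and its threshold estimator can be asymptotically normal at the square root rate (Seo and Shin, 2016). Limits given by projections onto cones go back to Chernoff (1954). Sample-dependent rates are known when first-order identification fails (Rotnitzky et al., 2000; Dovonon and Renault, 2013).

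Our results add to this literature in three ways. First, we give the exact rate and a necessary and sufficient condition for consistency. Second, we obtain a limit on two scales, in which an atom on the scale $\sqrt T$ resolves into the minimizer of a random walk with random drift. Third, we find an explicit joint law in which the errors at distant changes remain dependent.

Section 2 presents the model, and Section 3 represents the criterion in a Hilbert space. Section 4 contains the assumptions and limit results. Section 5 treats the modified criterion, and Section 6 concludes. Proofs are in Appendix A.

## 2. Model

Consider a system with a known number $k\ge1$ of change points,
$$y_t=\beta_j'x_t+u_t,\qquad t\in I_j^0=(T_{j-1}^0,T_j^0],\quad j=1,\dots,k+1,$$
where $y_t,u_t\in\mathbb R^q$, $x_t\in\mathbb R^p$, $T_0^0=0$ and $T_{k+1}^0=T$. The numbers $p,q,k$ are fixed. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the size of a set.

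A vector of dates $\tau=(\tau_1,\dots,\tau_k)$, with $\tau_0=0$ and $\tau_{k+1}=T$, defines segments $I_j=(\tau_{j-1},\tau_j]$ of lengths $n_j$. It is admissible if all $n_j\ge\varepsilon T$, for a fixed $\varepsilon>0$. Its error is $d(\tau)=\max_j|\tau_j-T_j^0|$. On each segment, let
$$\hat\beta_j=\arg\min_b\sum_{t\in I_j}|y_t-b'x_t|^2+\gamma_T\varphi(b),$$
and let $U_j$ be the sample of residuals $\hat u_t=y_t-\hat\beta_j'x_t$, $t\in I_j$.

Fix $\alpha\in(0,2)$. Let $\mu(U,V)$ be the average of $|u-v|^\alpha$ over all pairs $u\in U$, $v\in V$, including diagonal pairs as in Sections 4 and 5 of Malo et al. (2018). The between-segment and within-segment dispersions are
$$S(\tau)=\sum_{i<j}\frac{n_in_j}{2T}\{2\mu(U_i,U_j)-\mu(U_i,U_i)-\mu(U_j,U_j)\},\qquad W(\tau)=\sum_j\frac{n_j}2\mu(U_j,U_j).$$
Their sum is the total dispersion of the pooled residuals (Rizzo and Székely, 2010). The minimum energy distance estimator $\hat T=(\hat T_1,\dots,\hat T_k)$ is any measurable minimizer of $S$ over admissible $\tau$.

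## 3. Energy distance

### 3.1. Hilbert space representation

For $\omega\in(0,2)$, let $w_\omega(s)=c_\omega|s|^{-q-\omega}$, normalized so that $\int(1-\cos s\cdot v)w_\omega(s)\,ds=|v|^\omega$ (Székely and Rizzo, 2013). Let $H_\omega$ be the real Hilbert space of functions $f\in L^2(w_\omega)$ with $f(-s)=\overline{f(s)}$. We omit the index when $\omega=\alpha$. With $e_v(s)=e^{is\cdot v}$, we have $\|e_v-e_{\tilde v}\|_\omega^2=2|v-\tilde v|^\omega$. The expression in braces in $S$ equals $\|\hat\phi_i-\hat\phi_j\|^2$, where $\hat\phi_j$ is the empirical characteristic function of $U_j$.

Let $\phi$ be the characteristic function of $u_t$, and define the following functions of $s$:
$$\xi(v)=e_v-\phi-i(s\cdot v)\phi,\qquad \rho(z)=(e_z-1-is\cdot z)\phi,\qquad \rho_0(z)=-\tfrac12(s\cdot z)^2\phi .$$
Direct multiplication gives
$$\xi(u+z)=\xi(u)+\rho(z)+(e_u-\phi)(e_z-1).\tag{1}$$
Thus $\rho(z)$ is the mean effect of displacing a residual by $z$.

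### 3.2. The multi-sample statistic

Let $\pi_j$ be the limiting fraction of the sample in regime $j$. For $f,\tilde f\in H^{k+1}$, put
$$D_j(f)=\frac{f_j}{\pi_j}-\sum_if_i,\qquad B(f,\tilde f)=\sum_j\langle D_j(f),\tilde f_j\rangle .$$
The form $B$ is symmetric, and
$$Q(f):=B(f,f)=\sum_{i<j}\pi_i\pi_j\|f_i/\pi_i-f_j/\pi_j\|^2 .$$
Write $B_\tau,Q_\tau$ when $\pi_j$ is replaced by $n_j/T$. With an unpenalized intercept, the residuals of each segment sum to zero, and hence
$$2S(\tau)=Q_\tau(M(\tau)),\qquad M_j(\tau)=\frac{n_j}{\sqrt T}(\hat\phi_j-\phi)=\frac1{\sqrt T}\sum_{t\in I_j}\xi(\hat u_t).\tag{2}$$

## 4. Consistency and limit distribution

The following assumptions are in force throughout.

**Assumption A1.** $T_j^0=\lfloor T(\pi_1+\dots+\pi_j)\rfloor$, with all $\pi_j>\varepsilon$. Further, $\beta_{j+1}-\beta_j=\nu_T\delta_j$ for fixed $\delta_j\ne0$, where either $\nu_T\equiv1$ (fixed changes) or $0<\nu_T\to0$ (shrinking changes).

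**Assumption A2.** Within regime $j$, the regressors are distributed as a stretch of a fixed stationary ergodic sequence with marginal $X_j$. The first coordinate of $X_j$ is $1$, and $EX_jX_j'$ is finite and nonsingular.

**Assumption A3.** The errors are i.i.d. and independent of the regressors. They have mean zero, finite variance and support $\mathbb R^q$, and $\sup_s|s|^2|\phi(s)|<\infty$.

**Assumption A4.** The penalty $\varphi$ is convex and Lipschitz and does not depend on the intercept. Its weight satisfies $0\le\gamma_T=o(T^{3/4})$.

No mixing rate is required in A2. Assumption A3 covers normal and Laplace errors and Student errors of finite variance. It is preserved when independent centred outliers of finite variance are added. Assumption A4 covers least squares and the lasso at its usual tuning.

By the central limit theorem in Hilbert space, the vector $G_T$ with entries $T^{-1/2}\sum_{t\in I_j^0}\xi(u_t)$ converges in law to a vector $G$ with independent centred Gaussian entries. The mean effects of dating change $j$ too late and too early are
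$$a_j^+=E\rho(\delta_j'X_{j+1}),\qquad a_j^-=E\rho(-\delta_j'X_j),$$
with $\rho_0$ in place of $\rho$ for shrinking changes. For $h\in\mathbb R^k$, define $A(h)\in H^{k+1}$ by
$$A_j(h)=h_j^+a_j^++h_{j-1}^-a_{j-1}^-,$$
where $h_j^\pm=\max(\pm h_j,0)$ and $h_0=h_{k+1}=0$. Finally, set $r_T=\sqrt T/\nu_T^2$ and $\hat h=(\hat T-T^0)/r_T$.

**Proposition 1.** *If $T^{1/4}\nu_T\to\infty$, then $\hat h=O_p(1)$. Every weak limit point of $(G_T,\hat h)$ has the form $(G,h^*)$, where almost surely*
$$h^*\in\arg\min_{h\in\mathbb R^k}Q(G+A(h)).\tag{3}$$
*Moreover, $P(h^*=0)\le\min(1/2,\ 2^{-k}\sqrt{k+1})$.*

The last bound shows that $r_T$ is the exact order of the error in every model satisfying the assumptions. The condition on the size of the changes cannot be weakened.

**Proposition 2.** *If $T^{1/4}\nu_T=O(1)$, then $P(d(\hat T)\le\eta_TT)\to0$ for every sequence $\eta_T\to0$. Consequently, $\hat T/T$ is consistent if and only if $T^{1/4}\nu_T\to\infty$.*

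The proofs are in Appendices A.2 and A.3. We use the observation of Malo et al. (2018) that some estimated segment always lies inside a true regime. The rate then follows because the real part of $\rho(z)/\phi$ is nonpositive, so the effects of different displacements cannot cancel each other.

### 4.1. Single change point

Let $\chi$ be the correlation between $\langle\xi(u_t),a_1^+\rangle$ and $\langle\xi(u_t),a_1^-\rangle$.

**Proposition 3.** *Suppose that $k=1$, the change is fixed and $\alpha>1/2$. For every sequence $L_T\to\infty$ with $L_T=o(\sqrt T)$,*
$$P(|\hat T_1-T_1^0|\le L_T)\to p_0=\frac{\arccos\chi}{2\pi}<\frac12 .$$
*If only the intercept changes, then $p_0>0$, and $p_0\to1/2$ as the shift tends to infinity in a fixed direction.*

The limit does not depend on $L_T$. The error is therefore either bounded or of order $\sqrt T$, and no intermediate order occurs. However large the fixed change is, the second outcome is the more likely one.

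### 4.2. Multiple change points

The same dichotomy holds for several changes, and the bounded error has a limit law. Put $Y=G+A(h^*)$. Take independent observations $(x_t,y_t)_{t\in\mathbb Z}$, independent of $G$, that follow regime $j$ for $t\le0$ and regime $j+1$ for $t>0$. Define $V_j(0)=0$ and
$$V_j(t)-V_j(t-1)=\langle D_j(Y),\xi(y_t-\beta_j'x_t)\rangle-\langle D_{j+1}(Y),\xi(y_t-\beta_{j+1}'x_t)\rangle .$$
Given $G$, this is a two-sided random walk.

**Proposition 4.** *Suppose that the changes are fixed, $\alpha>1/2$, and $a_{j-1}^-$ and $a_j^+$ are linearly independent for each $2\le j\le k$. Then the minimizer in (3) is almost surely unique, and the following hold for every $j$.*

*(i) If $L_T\to\infty$ and $L_T=o(\sqrt T)$, then $P(|\hat T_j-T_j^0|\le L_T)\to P(h_j^*=0)$.*

*(ii) If the $x_t$ are independent, then $(\hat h,\hat T_j-T_j^0)$ converges in law in $\mathbb R^k\times(\mathbb Z\cup\{\pm\infty\})$ to $(h^*,m_j^*)$. Here $m_j^*=\pm\infty$ when $\pm h_j^*>0$. When $h_j^*=0$, $m_j^*$ is finite and is the unique minimizer of $V_j$.*

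In the opposite case, where all the effects are proportional, the limit is explicit.

**Proposition 5.** *Suppose that $T^{1/4}\nu_T\to\infty$ and $a_j^\pm=c_j^\pm a$ for some $a\in H$ and constants $c_j^\pm>0$. Let $g_1,\dots,g_{k+1}$ be independent with*
$$g_j\sim N(0,\sigma_a^2/\pi_j),\qquad \sigma_a^2=\operatorname{Var}\langle\xi(u_t),a\rangle/\|a\|^4,$$
*and let $j^*$ be the index of the largest $g_j$. Then $\hat h$ converges in law to $h^*$, where*
$$h_j^*=\begin{cases}\pi_j(g_{j^*}-g_j)/c_j^+,&j<j^*,\\[2pt]-\pi_{j+1}(g_{j^*}-g_{j+1})/c_j^-,&j\ge j^*.\end{cases}$$

Every change before regime $j^*$ is dated too late, and every change after it too early. Only $k+1$ of the $2^k$ patterns of signs occur in the limit.

The hypothesis always holds for shrinking changes with $q=1$, with $a=-s^2\phi/2$, $c_j^+=E(\delta_j'X_{j+1})^2$ and $c_j^-=E(\delta_j'X_j)^2$. This $a$ is the effect of adding a small variance to the errors. Thus $j^*$ is the regime whose errors happen to be the most dispersed, and each other segment takes in just enough foreign observations to match it. The hypothesis also holds in all ten univariate simulation designs of Malo et al. (2018), fitted with an intercept, because there all the variables $\pm\delta_j'x_t$ have the same law.

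**Remark 1.** Let $q=\alpha=1$, $u_t\sim N(0,\sigma^2)$ and $a=-s^2\phi/2$. Gaussian integration gives $\langle\xi(u),a\rangle/\|a\|^2=4\sigma^2(1-\sqrt2e^{-u^2/(2\sigma^2)})$, so $\sigma_a^2=16(2/\sqrt3-1)\sigma^4$. For one shrinking change at mid-sample with $X_1\sim X_2$, the error is asymptotically normal with standard deviation about
$$1.57\,\sqrt T\,\sigma^2/E\{(\beta_2-\beta_1)'X_1\}^2 .$$

## 5. Recovering the least squares rate

The loss of accuracy is specific to the between-segment component of the dispersion.

**Proposition 6.** *Suppose that $\gamma_T=O(\sqrt T)$ and $\sqrt T\nu_T\to\infty$. For any fixed $\lambda\ge0$, a minimizer $\check T$ of $W+\lambda S$ over admissible partitions satisfies $d(\check T)=O_p(\nu_T^{-2})$.*

The choice $\lambda=1$ is the total dispersion, which Malo et al. (2018, Section 6.2) use when adding one change to a fitted model. The choice $\lambda=0$ is a sum of segment costs, so the dynamic programme of Bai and Perron (2003) minimizes it exactly. The proof is in Appendix A.6.

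## 6. Conclusions

Dating changes by homogeneity of residuals costs a factor $\sqrt T$ in accuracy and requires changes larger than $T^{-1/4}$. The errors at different changes can remain dependent, and their order can depend on the sample. Giving any fixed positive weight to the within-segment dispersion restores the least squares rate.

Our results concern squared loss with an intercept, a fixed number of regressors and a known number of changes. The analysis of bounded errors leaves $\alpha\le1/2$ open. Outside the cases of Propositions 4 and 5, we have described the limit points by (3) but have not shown that they are unique.

## Appendix A: Technical proofs

Stochastic order symbols are uniform over the partitions under consideration. The positive constants $c,C$ may change from line to line.

### A.1. Auxiliary lemmas

**Lemma 1.** *(a) In every $H_\omega$, the element $\xi(u_t)$ is centred and square integrable,*
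$$\|\xi(v)-\xi(\tilde v)\|_\omega\le C(|v-\tilde v|+|v-\tilde v|^{\omega/2}),\qquad \|\rho(z)-\rho(\tilde z)\|_\omega\le C|z-\tilde z|(|z|+|\tilde z|),$$
*and $\nu^{-2}\rho(\nu z)\to\rho_0(z)$ as $\nu\to0$.*

*(b) There is a bounded linear functional $\ell$ on $H$ such that $\ell(\rho(z))$ and $\ell(\rho_0(z))$ are at least $c\min(|z|^2,1)$. In particular, $\ell(a_j^\pm)>0$.*

*(c) $\operatorname{Var}\langle\xi(u_t),f\rangle>0$ for every nonzero $f\in H$.*

*Proof.* By A3, $|s|\phi$ and $|s|^2\phi$ are square integrable against $w_\omega$. Part (a) follows from $\phi-1=E(e_{u_t}-1)$, Taylor's formula and dominated convergence.

For (b), choose $s_0$ with $|\phi|\ge1/2$ on $\{|s|\le s_0\}$, and put $\ell(f)=-\int_{|s|\le s_0}f/\phi\,ds$. Then $\ell(\rho(z))=\int_{|s|\le s_0}(1-\cos s\cdot z)\,ds$. This is positive for $z\ne0$, comparable to $|z|^2$ near zero, and has a positive limit at infinity. Also, $\ell(\rho_0(z))$ is a positive multiple of $|z|^2$.

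For (c), suppose the variance is zero. Continuity and full support give $\langle\xi(v),f\rangle=0$ for all $v$, so $\langle e_v-1,f\rangle$ is linear in $v$. It is also $O(|v|^{\alpha/2})$, and so vanishes. Taking differences shows that, for each $\tilde v$, the integrable function $(e_{\tilde v}-1)\bar fw$ has zero Fourier transform. Hence $f=0$. ∎

Call a nonempty set $J=I_j\cap I_i^0$ a *piece*. Put $b_J=\beta_i-\hat\beta_j$ and $z_t=b_J'x_t$ for $t\in J$, so that $\hat u_t=u_t+z_t$. Define
$$\Delta(\tau)=\sum_J|J||b_J|^2,\qquad R_J(b)=\sum_{t\in J}(e_{u_t}-\phi)(e_{b'x_t}-1).$$

Call a subinterval of a regime *regular* if it shares an endpoint with the regime or has length at least $\varepsilon T$. Every piece is regular. Within a regime, $(x_t,u_t)$ is stationary and ergodic. The ergodic theorem, applied from both ends of the regime, gives the following fact. Long intervals are handled as differences of partial sums.

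**(E)** Let $f(x_t,u_t)$ be integrable with values in a separable Banach space. The maximum of $\||J|^{-1}\sum_{t\in J}(f-Ef)\|$ over regular $J$ is $O_p(1)$. Restricted to $|J|\ge L$, it tends to zero in probability as $L,T\to\infty$.

**Lemma 2.** *Let $0<\theta<\omega/2$, $K<\infty$, and let $J_T$ be nonrandom intervals. With the maximum taken over subintervals,*
$$\max_{J\subset J_T}\ \sup_{|b|,|\tilde b|\le K,\ b\ne\tilde b}\frac{\|R_J(b)-R_J(\tilde b)\|_\omega}{|b-\tilde b|^\theta}=O_p(|J_T|^{1/2}).$$

*Proof.* Condition on the regressors and put $\Gamma^2=\sum_{t\in J_T}|x_t|^\omega$. The summands of the difference are independent and centred, with squared norms at most $8|x_t|^\omega|b-\tilde b|^\omega$. For every $r\ge2$, the Burkholder–Davis–Gundy inequality in Hilbert space bounds the $L^r$ norm of $\max_J\|R_J(b)-R_J(\tilde b)\|_\omega$ by $C_r\Gamma|b-\tilde b|^{\omega/2}$.

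Choose $r$ with $r(\omega/2-\theta)>pq$, and apply Kolmogorov's continuity theorem to the Banach-valued process $b\mapsto(R_J(b))_J$. Its $\theta$-Hölder seminorm has conditional mean at most $C\Gamma$, with $C$ independent of $T$. Finally, $E\Gamma^2\le C|J_T|$. ∎

By (1) and (2), $\sqrt TM_j=\Xi_j+P_j+R_j$, where
$$\Xi_j=\sum_{t\in I_j}\xi(u_t),\qquad P_j=\sum_{t\in I_j}\rho(z_t),\qquad R_j=\sum_{\text{pieces }J\subset I_j}R_J(b_J).$$
Let $\kappa_T=T^{-1/2}+\gamma_T/T=o(T^{-1/4})$.

**Lemma 3.** *(a) For all $i,j$,*
$$|\hat\beta_j-\beta_i|=O_p(\kappa_T+\nu_T|I_j\setminus I_i^0|/T),\qquad \Delta(\tau)=O_p(T\kappa_T^2+\nu_T^2d(\tau)).$$

*(b) In every $H_\omega$, $\Xi_j$ and $R_j$ are $O_p(\sqrt T)$, and $P_j=O_p(\Delta(\tau))$.*

*(c) There is $c>0$ such that, for any integers $m_T\to\infty$ with $2m_T\le\varepsilon T$, with probability tending to one,*
$$d(\tau)>m_T\quad\Longrightarrow\quad\sum_{t=1}^T\min(|z_t|^2,1)\ge c\,m_T\nu_T^2 .$$
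*This holds simultaneously for all $\tau$ and for arbitrary matrices in place of the $\hat\beta_j$.*

*Proof.* By (E), with probability tending to one, all admissible segments satisfy $\sum_{I_j}x_tx_t'\succeq cT\,\mathrm{Id}$. The optimality condition for $\hat\beta_j$ reads
$$\sum_{I_j}x_tx_t'(\hat\beta_j-\beta_i)=\sum_{I_j}x_tu_t'+\sum_l\sum_{I_j\cap I_l^0}x_tx_t'(\beta_l-\beta_i)+O(\gamma_T).$$
Doob's inequality and (E) give the first bound in (a). The second follows because $|I_j\setminus I_j^0|\le2d(\tau)$. Part (b) follows from Doob's inequality, Lemma 2 with $b_J=O_p(1)$, and (E) with $\|\rho(z)\|_\omega\le C|z|^2$.

For (c), the $k$ windows $[T_i^0-m_T,T_i^0+m_T]$ are disjoint for large $T$. If each contained an entry of $\tau$, we would have $d(\tau)\le m_T$. So some window lies within one segment, and one matrix is fitted on both of its halves. On one half, therefore,
$$|b_J|\ge\nu_T|\delta_i|/2.\tag{4}$$
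By (E) in the space of continuous functions on $\{|b|=1\}$, and by A2, the average of $\min(|b'x_t|^2,1)$ over that half is bounded below uniformly in $|b|=1$, with probability tending to one. The inequality $\min(r^2v^2,1)\ge\min(r^2,1)\min(v^2,1)$ completes the proof. ∎

### A.2. Proof (of Proposition 1)

**Step 1: We show that $d(\hat T)=O_p(r_T)$.**

On a segment contained in a regime, Lemma 3(a) gives $P_j=O_p(T\kappa_T^2)=o_p(\sqrt T)$, so $M_j=O_p(1)$. In particular, $S(\hat T)\le S(T^0)=O_p(1)$.

Each true change is interior to at most one segment, so at least one of the $k+1$ segments of $\hat T$ lies in a regime. By (2), all entries of $M(\hat T)$ are then $O_p(1)$. Lemma 3(b) gives $P_j=O_p(\sqrt T)$ for all $j$. Applying $\ell$, we obtain
$$\sum_{t=1}^T\min(|z_t|^2,1)=O_p(\sqrt T).$$
Since $r_T=o(T)$, Lemma 3(c) applies with $m_T=\lfloor Kr_T\rfloor$. As $\nu_T^2r_T=\sqrt T$, it shows that $\limsup_TP(d(\hat T)>Kr_T)\to0$ as $K\to\infty$.

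**Step 2: We show that, uniformly over partitions $\tau=T^0+r_Th$ with $|h|\le K$,**
$$M(\tau)=G_T+A(h)+o_p(1).\tag{5}$$

Doob's inequality gives $\Xi_j/\sqrt T=G_{T,j}+o_p(1)$. By Lemma 3(a),
$$\hat\beta_j-\beta_j=O_p(\kappa_T+T^{-1/2}\nu_T^{-1})=o_p(T^{-1/4}).$$
By Lemmas 1(a) and 2, the piece $I_j\cap I_j^0$ contributes $o_p(\sqrt T)$ to both $P_j$ and $R_j$.

If $h_j>0$, segment $j$ also contains $J=(T_j^0,\tau_j]$, with $b_J=\nu_T(\delta_j+o_p(1))$. This piece contributes $O_p(\sqrt{r_T})=o_p(\sqrt T)$ to $R_j$, by Lemma 2 on a window of length $Kr_T$. Its contribution to $P_j$ is
$$\sum_{t\in J}\rho(\nu_T\delta_j'x_t)+o_p(\nu_T^2r_T)=\sqrt T\{h_ja_j^++o_p(1)\},$$
by Lemma 1(a) and (E). For shrinking changes we also use that $\nu_T^{-2}\rho(\nu_T\delta_j'X_{j+1})\to\rho_0(\delta_j'X_{j+1})$ in $L^1$, by dominated convergence. The case $h_j<0$ is symmetric, and (5) follows.

For each fixed $h$, we now have $Q(G_T+A(\hat h))\le Q(G_T+A(h))+o_p(1)$. Passing to the limit for a countable dense set of $h$ proves (3).

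**Step 3: We bound $P(h^*=0)$.**

If $0$ is a minimizer, the one-sided derivatives give $\langle D_j(G),a_j^+\rangle\ge0$ and $\langle D_{j+1}(G),a_j^-\rangle\ge0$ for all $j\le k$. Hence there are nonrandom $f_1,\dots,f_{k+1}$, scaled so that $\operatorname{Var}\langle\xi(u_t),f_j\rangle=1$, for which all the variables $N_j=\sqrt{\pi_j}\langle D_j(G),f_j\rangle$ are nonnegative on this event. These are centred Gaussian, with
$$\operatorname{Cov}(N_i,N_j)=1_{\{i=j\}}-\sqrt{\pi_i\pi_j}\operatorname{Cov}(\langle\xi(u_t),f_i\rangle,\langle\xi(u_t),f_j\rangle).$$
The condition $N_1\ge0$ gives the bound $1/2$.

Now delete the index with the largest $\pi_j$. The remaining covariance matrix is $\mathrm{Id}-\Omega$, where $\Omega\succeq0$ and $\operatorname{tr}\Omega\le k/(k+1)$. Its determinant is at least $1-\operatorname{tr}\Omega\ge1/(k+1)$, and its inverse dominates $\mathrm{Id}$. The joint density is therefore at most $\sqrt{k+1}$ times the standard normal density on $\mathbb R^k$. Integrating over the positive orthant gives the second bound. ∎

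### A.3. Proof (of Proposition 2)

Here all $b_J=o_p(1)$, so Lemma 2 gives $R_j=o_p(\sqrt T)$. Lemma 3 gives $P_j/\sqrt T=O_p(d(\tau)/T)+o_p(1)$. Thus
$$2S(\tau)=Q(\Xi(\tau)/\sqrt T)+O_p(d(\tau)/T)+o_p(1).$$
On the event $\{d(\hat T)\le\eta_TT\}$, Doob's inequality yields $2S(\hat T)=Q(G_T)+o_p(1)$.

Fix an integer $L$ and a small $\eta>0$. For $l=1,\dots,L$, obtain $\tau^{(l)}$ from $T^0$ by increasing its first entry by $\lfloor l\eta T\rfloor$. Let $F_{T,l}$ be $(\eta T)^{-1/2}$ times the sum of $\xi(u_t)$ over the reassigned observations. Then
$$2S(\tau^{(l)})=Q(G_T)+2\sqrt\eta\,\langle D_1(G_T)-D_2(G_T),F_{T,l}\rangle+\eta O_p(1)+o_p(1),$$
where the $O_p(1)$ term is tight uniformly in $\eta$.

The vector $G_T$ is within $O_p(\sqrt\eta)$ of a vector independent of the $F_{T,l}$. Use $S(\hat T)\le S(\tau^{(l)})$, and let first $T\to\infty$ and then $\eta\to0$. This gives
$$\limsup_TP(d(\hat T)\le\eta_TT)\le P\big(\langle D_1(G)-D_2(G),F_l\rangle\ge0\text{ for all }l\le L\big),$$
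where $(F_l)$ is a centred Gaussian random walk, independent of $G$, whose steps have the covariance of $\xi(u_t)$. Given $G$, the inner products form a symmetric real random walk, which is almost surely nondegenerate by Lemma 1(c). The right side therefore tends to zero as $L\to\infty$. The final assertion follows from Proposition 1 and passage to subsequences. ∎

### A.4. Proof (of Propositions 3 and 4)

We prove Proposition 4 in Steps 1–4 and deduce Proposition 3 in Step 5. Let $\mathbf a_j^\pm$ be the value of $A$ at $\pm$ the $j$th unit vector. We regard $B$ as an inner product on $H^{k+1}$ modulo its null space $\{(\pi_jf)_j:f\in H\}$. By Lemma 1(c), $B(G,f)=\sum_j\langle G_j,D_j(f)\rangle$ has positive variance for every $f$ that is nonzero in this quotient.

**Step 1: We show that $h^*$ is unique, and that $B(Y,\mathbf a_j^\pm)>0$ almost surely on $\{h_j^*=0\}$.**

First, $A$ is injective as a map into the quotient. Suppose $A(h)-A(\tilde h)=(\pi_jf)_j$. Each coordinate of $h$ contributes to at most one of the $k+1$ entries, so $A_i(h)=0$ for some $i$. Then $\pi_i\ell(f)=-\ell(A_i(\tilde h))\le0$, and by symmetry $\ell(f)\ge0$. Hence $A_i(\tilde h)=0$ and $f=0$. The assumed linear independence now gives $h=\tilde h$. Since $A$ is linear on each closed orthant, the vectors $\mathbf a_1^\pm,\dots,\mathbf a_k^\pm$ are linearly independent in the quotient for each choice of signs.

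The range of $A$ is a finite union of finitely generated cones, and so is a closed subset of a finite-dimensional space. The projection of $-G$ onto that space has a density. Almost every point has a unique nearest point in a closed set, because the distance function is almost everywhere differentiable. So $h^*$ is almost surely unique.

For a sign pattern $\varsigma\in\{-,0,+\}^k$, let $\mathcal L_\varsigma$ be the span of the $\mathbf a_i^{\varsigma_i}$ with $\varsigma_i\neq0$. If $h^*$ has pattern $\varsigma$, then $Y$ is the projection of $G$ onto $\mathcal L_\varsigma^\perp$. Consequently,
$$P(h^*\text{ has pattern }\varsigma,\ B(Y,f)=0)=0\qquad\text{for each fixed }f\notin\mathcal L_\varsigma.\tag{6}$$
If $\varsigma_j=0$, optimality gives $B(Y,\mathbf a_j^\pm)\ge0$. Since $\mathbf a_j^\pm\notin\mathcal L_\varsigma$, (6) makes both inequalities strict.

**Step 2: We expand the increments of $S$.**

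By Proposition 1, we may work on $\{d(\hat T)\le K\sqrt T\}$ for a large $K$. Let $\tau[m]$ be $\hat T$ with its $j$th entry replaced by $T_j^0+m$. Define $v_T(m)\in H^{k+1}$ by $v_T(0)=0$ and by letting $v_T(m)-v_T(m-1)$ have entries
$$\xi(y_t-\beta_j'x_t)\quad\text{and}\quad-\xi(y_t-\beta_{j+1}'x_t),\qquad t=T_j^0+m,$$
in positions $j$ and $j+1$, and zeros elsewhere. By (E), $v_T(m)=O_p(|m|)$. We claim that, uniformly in $|m|\le K\sqrt T$,
$$\sqrt T\{S(\tau[m])-S(\tau[0])\}=B(\hat Y,v_T(m))+|m|\big\{o_p(1)+O_p(|\hat h_j|+|m|/\sqrt T)\big\},\tag{7}$$
where $\hat Y=G_T+A(\hat h)$.

Consider either affected segment. Let $I$ be that segment under $\tau[0]$, and let $b$ and $\tilde b$ be its fitted coefficients under $\tau[0]$ and $\tau[m]$. The new penalized objective is $cT$-strongly convex. At $b$ it has the subgradient $\pm2\sum x_t(y_t-b'x_t)'$, summed over the $|m|$ reassigned observations. By (E), this is $O_p(|m|)$, so $\tilde b-b=O_p(|m|/T)$.

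We split $\sqrt T\{M(\tau[m])-M(\tau[0])\}$ into three parts.

- The reassigned observations, evaluated at $\tilde b$, contribute $v_T(m)+|m|o_p(1)$, by Lemma 1(a) and consistency of $\tilde b$.
- Refitting on $I$ changes the sum of the $\rho$ terms in (1) by $|\tilde b-b|\,o_p(T)=|m|o_p(1)$. This follows from Lemma 1(a), since $b_J=o_p(1)$ except on pieces of length $O(\sqrt T)$.
- Refitting changes the sum of the last terms in (1) by an element $\zeta$. By Lemma 2, $\|\zeta\|_\omega=O_p(\sqrt T(|m|/T)^\theta)$ for every $\theta<\omega/2$.

Since $\alpha>1/2$, we can choose $\omega\in(1,2)$ with $2\alpha-\omega\in(0,2)$, and then $\theta\in(1/2,\omega/2)$. This gives $\|\zeta\|_\omega=|m|o_p(1)$. The Cauchy–Schwarz inequality gives
$$|\langle f,\zeta\rangle|\le C\|f\|_{2\alpha-\omega}\|\zeta\|_\omega .$$
By Lemma 3, the entries of $M(\tau[m])$ are $O_p(1)$ in $H_{2\alpha-\omega}$. So their inner products with $\zeta$ are $|m|o_p(1)$.

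Finally, (2) gives
$$2S(\tau[m])-2S(\tau[0])=B_{\tau[0]}\big(M(\tau[m])+M(\tau[0]),\,M(\tau[m])-M(\tau[0])\big)+O_p(|m|/T).$$
By (5), the first argument is $2\hat Y+O(|\hat h_j|+|m|/\sqrt T)+o_p(1)$. This proves (7).

**Step 3: We exclude intermediate orders.**

Let $\hat m=\hat T_j-T_j^0$ and consider the event $E_L=\{L\le|\hat m|\le\sqrt T/L\}$. At $m=\hat m$, the left side of (7) is nonpositive. Divide by $|\hat m|$, and use (E) to replace $v_T(\hat m)/|\hat m|$ by $\mathbf a_j^\pm$. On $E_L$, the quantity $\min_\pm B(\hat Y,\mathbf a_j^\pm)$ is then bounded above by a term that tends to zero in probability as $T\to\infty$ and then $L\to\infty$. For every $\eta>0$, it follows that
$$\lim_{L\to\infty}\limsup_TP(E_L)\le P\big(|h_j^*|\le\eta,\ \min_\pm B(Y,\mathbf a_j^\pm)\le\eta\big).$$
By Step 1, the right side tends to zero with $\eta$. For large $T$, $P(|\hat m|\le L_T)$ differs from $P(|\hat h_j|\le1/L)$ by at most $P(E_L)$. This proves (i).

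**Step 4: We identify the law of the bounded error.**

Suppose the regressors are independent. Along a subsequence, $(G_T,\hat h,v_T,\hat m)$ converges in law to some $(G,h^*,v,m^*)$, with $v_T$ taken in the product topology. The process $v$ is independent of $G$, since removing finitely many observations changes $G_T$ by $o_p(1)$. Also, $V_j(m)=B(Y,v(m))$.

Clearly $m^*=\pm\infty$ on $\{\pm h_j^*>0\}$. On $\{h_j^*=0\}$, Step 3 shows that $m^*$ is finite, and (7) shows that it minimizes $V_j$.

It remains to exclude ties. For $m>\tilde m$, let $f=v(m)-v(\tilde m)$. By A3, $f_j/\pi_j-f_{j+1}/\pi_{j+1}$ is a nonempty positive combination of characters $e_z$, plus a function vanishing at infinity. A nonzero trigonometric polynomial does not vanish at infinity, whereas every $a_i^\pm$ does. Hence $f\notin\mathcal L_\varsigma$ for all $\varsigma$. Applying (6) conditionally on $v$ gives $V_j(m)\ne V_j(\tilde m)$ almost surely. All subsequential limits therefore agree, which proves (ii).

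**Step 5: We specialize to $k=1$.**

The linear independence condition is void. By convexity on each half-line, $h^*=0$ exactly when $\langle Z,a_1^+\rangle\ge0\ge\langle Z,a_1^-\rangle$, where $Z=G_1/\pi_1-G_2/\pi_2$. These two Gaussian variables have correlation $\chi$, so the probability is $\arccos(\chi)/(2\pi)$.

By Lemma 1(c), $\chi=\pm1$ exactly when $a_1^+$ is a positive multiple of $\pm a_1^-$. The value $-1$ is excluded by $\ell(a_1^\pm)>0$.

For an intercept shift $z\ne0$, we have $a_1^\pm=\rho(\pm z)$. Near the origin, the functions $\rho(\pm z)/\phi$ have equal real parts and opposite imaginary parts, neither identically zero. So $\chi<1$. Finally, $\|e_{rz}-1\|=O(r^{\alpha/2})$ gives $\rho(\pm rz)/r\to\mp i(s\cdot z)\phi$ as $r\to\infty$, so $\chi\to-1$. ∎

### A.5. Proof (of Proposition 5)

Write $G_j=\pi_jg_ja+G_j^\perp$ with $G_j^\perp\perp a$. The $g_j$ have the stated law and are almost surely distinct. With $l_j=(c_j^+h_j^++c_{j-1}^-h_{j-1}^-)/\pi_j$,
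$$Q(G+A(h))=Q(G^\perp)+\|a\|^2\sum_{i<j}\pi_i\pi_j(g_i+l_i-g_j-l_j)^2 .$$
The stated $h^*$ makes the sum vanish.

Conversely, suppose the sum vanishes. The $l_j$ are nonnegative and at least one is zero, so $l_j=g_{j^*}-g_j$ for all $j$. If $j^*>1$, then $l_1>0$ forces $h_1=\pi_1l_1/c_1^+>0$. Hence $h_1^-=0$, and the same argument determines $h_2,\dots,h_{j^*-1}$ in turn. Starting from segment $k+1$ determines the remaining coordinates. The minimizer is thus unique, and Proposition 1 gives the claim. ∎

### A.6. Proof (of Proposition 6)

Let $\psi(v)=E|v-u_t|^\alpha=\int\{1-\operatorname{Re}(e_v\bar\phi)\}w\,ds$. By A3, $\int|s|^2|\phi|w\,ds<\infty$, so $\psi$ has a bounded continuous Hessian. As in Lemma 1(b),
$$\Lambda(z):=E\psi(u_t+z)-E\psi(u_t)=\int|\phi|^2(1-\cos s\cdot z)w\,ds\ge c\min(|z|^2,1).$$
In particular, $E\nabla\psi(u_t)=0$.

Expanding $W=\sum_j\frac{n_j}2\int(1-|\hat\phi_j|^2)w\,ds$ around $\phi$ gives
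$$W(\tau)-W_0=\sum_t\{\psi(\hat u_t)-\psi(u_t)\}-\sum_j\frac{n_j}2\|\hat\phi_j-\phi\|^2,\tag{8}$$
where $W_0=\sum_t\psi(u_t)-\frac T2E\psi(u_1)$ does not depend on $\tau$.

Put $Z_J=|\sum_{t\in J}x_t\nabla\psi(u_t)'|$, which is $O_p(\sqrt T)$ by Doob's inequality. At $T^0$, all $b_J=O_p(T^{-1/2})$, so Taylor's formula gives $W(T^0)\le W_0+O_p(1)$. Since $S\ge0$ and $S(T^0)=O_p(1)$,
$$W(\check T)\le W_0+O_p(1).\tag{9}$$
Below, all quantities are evaluated at $\check T$.

**Step 1: We show that $\Delta=o_p(T)$.**

For shrinking changes, this follows from Lemma 3(a). For fixed changes, apply (E) to the function $b\mapsto\psi(u+b'x)-\psi(u)-\Lambda(b'x)$ on a ball. It shows that the first sum in (8) is $\sum_t\Lambda(z_t)+o_p(T)$. Lemma 2 and Doob's inequality give $\hat\phi_j-\phi=\phi\,n_j^{-1}\sum_{I_j}(e_{z_t}-1)+O_p(T^{-1/2})$. Substituting and expanding the square,
$$W-W_0=\sum_j\frac1{2n_j}\sum_{t,\tilde t\in I_j}\Lambda(z_t-z_{\tilde t})+o_p(T).$$
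By (9), each segment contains an index $t_j$ with $\sum_{t\in I_j}\Lambda(z_t-z_{t_j})=o_p(T)$. Subtracting $z_{t_j}$ amounts to changing the fitted intercept, so Lemma 3(c) gives $d(\check T)=o_p(T)$. Lemma 3(a) now proves the claim.

**Step 2: We show that**
$$\Delta=O_p\Big(1+\sum_J|b_J|Z_J\Big).\tag{10}$$

The function
$$\{\psi(u+b'x)-\psi(u)-\nabla\psi(u)\cdot b'x\}/|b|^2$$
extends continuously to the compact set of polar coordinates $(|b|,b/|b|)$ with $0\le|b|\le K$. It is bounded by $C|x|^2$, and its mean $E\Lambda(b'X_i)/|b|^2$ is bounded away from zero.

Apply (E) to the pieces of length at least $L$. Shorter pieces contribute $O_p(1)$. For large $K$ and $L$, and with probability arbitrarily close to one, the first sum in (8) is therefore at least
$$c_K\Delta-\sum_J|b_J|Z_J-O_p(1),$$
where $c_K>0$. By Lemma 3(b) and Step 1, the second sum in (8) is $O_p(1+\Delta^2/T)=O_p(1)+o_p(\Delta)$. Together with (9), this proves (10).

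**Step 3: We show that $\Delta=O_p(1)$.**

All $b_J=O_p(\nu_T)$, so (10) gives $\Delta=O_p(\nu_T\sqrt T)=o_p(T\nu_T^2)$. The deterministic argument leading to (4) gives $\Delta\ge cm\nu_T^2$ for every integer $m<d(\check T)$ with $2m\le\varepsilon T$. Hence
$$d(\check T)=o_p(T),\qquad \nu_T^2d(\check T)=O_p(1+\Delta).\tag{11}$$

With probability tending to one, the pieces $I_j\cap I_j^0$ have length at least $\varepsilon T$. For them, $|b_J|Z_J=O_p(\Delta^{1/2})$.

Every other piece then adjoins a true change and has length at most $d(\check T)$. Since $\sum_{n\ge1}\nu_T^2(1+n\nu_T^2)^{-4/3}\le3$, the Hájek–Rényi inequality gives, uniformly over such pieces,
$$\nu_TZ_J=O_p\big((1+\nu_T^2|J|)^{2/3}\big).$$
By (11), this is $O_p((1+\Delta)^{2/3})$. Thus (10) yields $\Delta=O_p((1+\Delta)^{2/3})$, and so $\Delta=O_p(1)$. By (11), $d(\check T)=O_p(\nu_T^{-2})$. ∎
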